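# The drive towards uniform populations in genetic algorithms: crossover can require exponentially small mutation rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt proved that the steady state of a genetic algorithm with population size $s$ concentrates on uniform populations once the mutation rate $\mu$ is small compared with $s^{-s}$. We determine how far this condition can be relaxed for binary strings of fixed length, proportional selection, and one-cutpoint, two-cutpoint or uniform crossover at a fixed rate $\chi$. The condition $\mu=o(2^{-s}/s)$ suffices for every fitness function. For a fixed, positive, population-independent fitness function, $\mu\le e^{-\sigma s}$ with $\sigma>8\chi$ suffices, and without crossover a polynomially small rate does. Our main result shows that the order $\chi s$ of the exponent cannot be improved. There is an absolute constant $\kappa>0$ such that, for each of the three crossovers and every $\chi\in(0,1]$, some fitness function of this kind makes uniform populations exponentially *unlikely* in the steady state at $\mu=e^{-\kappa\chi s}$, for all large $s$.

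*Keywords:* Genetic algorithms; Steady-state distribution; Uniform populations; Genetic drift; Regular crossover; Weak-mutation limit

## 0. Introduction

The purpose of this paper is to find the limits of the first of the three mechanisms on which Schmitt [10] builds his convergence theory, the drive towards uniform populations. We consider the algorithm in Table 1 with fixed parameters. This is a single step of the scaled algorithm of [10], iterated, with the scaling exponent absorbed into the fitness function.

**Table 1**

| Step | Operation |
|---|---|
| 0 | Choose a population of $s$ binary strings (creatures) of length $\ell$. |
| 1 | Cross each consecutive pair with probability $\chi$. |
| 2 | Flip each of the $L=s\ell$ letters independently with probability $\mu$. |
| 3 | Draw $s$ creatures independently, in proportion to fitness, and return to step 1. |

Let $U$ be the steady-state probability that the population after step 3 is *uniform*, i.e., consists of copies of one creature. By [10, Proposition 2.6.1, Theorem 3.1.1],

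$$1-U\le\frac{(1-\beta)\theta}{1-\beta\theta},\qquad \theta=1-s^{1-s},\tag{1}$$

where $\beta$ is the probability that mutation turns a uniform population into a uniform one. For fixed $\ell$, this bound tends to zero only if $\mu=o(s^{-s})$.

One would expect a far weaker condition to suffice, at least for *static* fitness, by which we mean a positive function of the creature alone. Drift and selection settle the fate of a single mutant in polynomial time. The origin-fixation models of population genetics accordingly treat a population as uniform whenever new mutants are rare on that time scale [4]. We show that this expectation is right without crossover and wrong with it.

1. For every fitness function, $1-U\le 2^{s-1}L\mu$. For a fixed static fitness function and regular (one-cutpoint, two-cutpoint or uniform) crossover, $1-U\le s^{O(1)}e^{8\chi s}\mu$ (Theorem 3.1.1).
2. There is an absolute constant $\kappa>0$ with the following property. For every regular crossover, every $\chi\in(0,1]$ and every $\sigma\in(0,\kappa\chi)$, there are a length $\ell$ and a static fitness function such that, for all large $s$,
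$$U\le e^{-\kappa\chi s}\qquad\text{whenever}\qquad e^{-\kappa\chi s}\le\mu\le e^{-\sigma s}$$
(Theorem 3.4.1).

Thus the worst-case threshold for static fitness is $\mu=\exp(-\Theta(\chi s))$. In our example, exponentially many generations pass between two mutations, and yet the population is almost never uniform.

That $U\to1$ as $\mu\to0$ for fixed $s$ goes back to Davis and Principe [1]. Quantitative versions were developed in [11,9,10]. We know of no earlier example with static fitness in which the required rate is superpolynomially small.

The closest work concerns infinite populations without mutation. It was long believed that static fitness and crossover admit no stable mixed state; see Wright and Bidwell [13], Mehta et al. [6] and Novak and Barton [8]. The recent preprint [14] shows that this belief is false, and we claim no novelty for that phenomenon. We construct our own mixed state in Section 2.3 because we need additional properties, including uniformity as $\chi\to0$.

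A locally stable mixed state does not determine the steady state. It competes with the uniform populations at the fitness maxima, and it may be much harder to enter than to leave. We overcome these obstacles with two devices.

- **Leaving the maxima.** A long path, in the spirit of [2], carries a sawtooth fitness profile. It acts as a ratchet that moves uniform populations from the global maximum down to arbitrarily low fitness. This is impossible in the reversible approximation of [12]. The exact Wright–Fisher substitution process is known not to be reversible [3], and Proposition 2.1.1 supplies the strict inequality we need.
- **Entering the mixed state.** When the resident fitness is low enough, a small group of recombinants determines the whole next generation. The mixed state can then be entered at an arbitrarily small exponential cost.

The constant $\kappa$ is not explicit, and the length $\ell$ is very large. Since $\chi$ is fixed while $s\to\infty$, there is no conflict with [10, Theorem 3.3.2], where $s$ is fixed and both rates are annealed to zero.

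## 1. Notation and preliminaries

### 1.1. Creatures, populations and crossover

Creatures are elements of $\{0,1\}^\ell$, and their positions are called *spots*. The size $s\ge4$ is even and $0<\mu<1/2$. Every uniform population can be reached from every population in one generation, so the steady state is unique. The distribution from which step 3 draws is called the *selection law*.

Under *regular crossover* [10, Section 2.4], the pairs are treated independently. A pair that is crossed exchanges its letters on a random set of spots. This set is one of the following:

- the spots up to a uniform cutpoint in $\{1,\dots,\ell-1\}$ or in $\{1,\dots,\ell\}$;
- the spots between two distinct uniform cutpoints in $\{1,\dots,\ell\}$;
- a uniformly random subset.

For a distribution $\nu$ on creatures, let $X\nu$ be the law of a child of two independent $\nu$-distributed parents that are crossed. By symmetry, this may be either child, or the child that inherits a given spot from the first parent.

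### 1.2. Two elementary estimates

For $y\in[0,1]$ let $\psi_y(t)=\log(1-y+ye^t)-ty$. Then $\psi_y(0)=\psi_y'(0)=0$ and $\psi_y''(t)=y(1-y)e^t(1-y+ye^t)^{-2}$. Hence

$$\tfrac12y(1-y)t^2e^{-|t|}\le\psi_y(t)\le\tfrac12y(1-y)t^2e^{|t|}.\tag{2}$$

We also use the bounded differences inequality [5]. If $Z$ is a function of $n$ independent variables and changes by at most $d$ when one of them is altered, then

$$\mathbf E\,e^{t(Z-\mathbf EZ)}\le e^{t^2nd^2/8}\qquad(t\in\mathbf R).\tag{3}$$

### 1.3. Application of perturbation theory

For $\chi\in[0,1]$, call $\zeta\in\mathbf C$ *$\chi$-stable* if $2\operatorname{Re}\zeta+\chi|\zeta|^2<0$. For $\chi>0$ this means $|1+\chi\zeta|<1$.

**Lemma 1.3.1.** *Let $V=(V^v,V^y)$ be a vector field in $(v,y)\in\mathbf R\times\mathbf R^k$ with a parameter $d$. Suppose that it is analytic near $(v,y,d)=(\frac12,0,0)$ and that*

$$V^v=-d\,v(1-v)+b(v)y+O(d^2+|y|^2),\qquad V^y=A(v)y+Q_v(y)+O(|d||y|+|y|^3),$$

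*where $Q_v$ is homogeneous quadratic. Let $0$ be a simple eigenvalue of $A(\frac12)$ with left eigenvector $l$, and let all other eigenvalues be $\chi$-stable. Let $\Lambda(v)$ continue the eigenvalue $0$, with right eigenvector $r(v)$ normalized by $lr(v)=1$. Put $B(v)=b(v)r(v)$. Suppose that, at $v=\frac12$,*

$$\Lambda'<0<B\qquad\text{and}\qquad B'+lQ(r)+\chi B|\Lambda'|<0.\tag{4}$$

*Then for every small $\tau>0$ there is $d=4B\tau+O(\tau^2)$ for which $V$ has a zero with $v=\frac12+O(\tau)$ and $y=\tau r+O(\tau^2)$. All eigenvalues of the Jacobian at this zero are $\chi$-stable.*

**Proof.** Quantities without argument are evaluated at $v=\frac12$.

*Part 1: The zero.* Write $y=\tau z$ with $lz=1$. The equations $V^v=0$ and $\tau^{-1}V^y=0$ are analytic in $\tau$, and at $\tau=0$ they have the solution $(v,z,d)=(\frac12,r,0)$. There, the differential of the first equation is $-\frac14\delta d$. For $\delta d=0$, that of the second is $A'r\,\delta v+A\,\delta z$. This map is bijective on $\mathbf R\times\ker l$, since $lA'r=\Lambda'\ne0$. The implicit function theorem gives the zero, and the first equation gives the value of $d$.

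*Part 2: The eigenvalues.* The Jacobian $J$ has the blocks

$$J_{vv}=\tau b'r+O(\tau^2),\quad J_{vy}=b+O(\tau),\quad J_{yv}=\tau A'r+O(\tau^2),\quad J_{yy}=A+O(\tau).$$

All but two of its eigenvalues tend to the nonzero eigenvalues of $A$ and are therefore $\chi$-stable.

Euler's identity and $V^y=0$ give $J_{yy}y=\tau^2Q(r)+O(\tau^3)$. Multiplying by the left eigenvector of $J_{yy}$ near $l$ shows that the small eigenvalue of $J_{yy}$ is $\zeta_0=\tau\,lQ(r)+O(\tau^2)$.

Let $N$ equal $(-A)^{-1}$ on $\ker l$, and let $Nr=0$. Differentiating $A(v)r(v)=\Lambda(v)r(v)$ gives $r'=NA'r$. For small $\zeta$,

$$(\zeta-J_{yy})^{-1}=\frac{rl+O(\tau)}{\zeta-\zeta_0}+N+O(|\zeta|+\tau).$$

Insert this into

$$\det(\zeta-J)=\det(\zeta-J_{yy})\,\big(\zeta-J_{vv}-J_{vy}(\zeta-J_{yy})^{-1}J_{yv}\big)$$

and use $b'r+br'=B'$. The two small eigenvalues then satisfy

$$\zeta^2-\tau\big(B'+lQ(r)\big)\zeta+\tau B|\Lambda'|=O(\tau^2+\tau|\zeta|^2).$$

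Hence $\zeta=\pm i\sqrt{\tau B|\Lambda'|}+\frac\tau2(B'+lQ(r))+O(\tau^{3/2})$. By (4), both are $\chi$-stable for small $\tau$. □

## 2. The genetic operators

### 2.1. Selection between two creatures

Suppose that a mutant has $e^\Delta$ times the fitness of the resident. If its frequency is $y$, then its number after selection is binomial with parameters $s$ and $q=ye^\Delta/(1-y+ye^\Delta)$. Let $\phi_s(\Delta)$ be the probability that a single mutant takes over under repeated selection.

**Proposition 2.1.1.**

1. *The expected time to takeover or loss is at most $s^3/(s-1)\le2s^2$. The same bound holds for every such binomial process in which $0$ and $1$ are absorbing and always $q\ge y$.*
2. *$\phi_s(\Delta)\ge1/s$ for $\Delta\ge0$.*
3. *$\phi_s(-a)\le\exp\big(-(s-1)a(1+e^{-a})\big)$ for $a>0$.*
4. *For every $a>0$ there is $I\in(0,2a)$ such that $\phi_s(-a)\ge e^{-sI}$ for all large $s$.*

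**Proof.** If $q\ge y$, the next frequency has second moment

$$q^2+q(1-q)/s\ \ge\ y^2+y(1-y)/s.$$

Before absorption, the gain is at least $(s-1)/s^3$. This shows statement (1), where for $\Delta<0$ we follow the resident. Statement (2) holds because the frequency is a submartingale.

For statement (3) we use an exponential supermartingale, as in Moran [7]. Put $\lambda=a+ae^{-a}$. By (2),

$$\log(1-q+qe^\lambda)-\lambda y=\psi_y(ae^{-a})-\psi_y(-a)\le0.$$

So $e^{\lambda sy}$ is a supermartingale, and optional stopping gives statement (3).

To show statement (4), let $g(t)=1/(1+e^{-t})$ and $y_n=g(t+na)$ for $n\in\mathbf Z$. If $y=y_n$, then $q=y_{n-1}$. By Stirling's formula, the step from $\lfloor sy_n\rfloor$ to $\lfloor sy_{n+1}\rfloor$ mutants has probability $e^{-sH_n+o(s)}$, where

$$H_n=y_{n+1}\log\frac{y_{n+1}}{y_{n-1}}+(1-y_{n+1})\log\frac{1-y_{n+1}}{1-y_{n-1}}=\int_0^{2a}u\,g'\big(t+(n-1)a+u\big)\,du.$$

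Summation over $n$ yields

$$H(t)=\int_0^{2a}u\,P(t+u)\,du,\qquad P(t)=\sum_{n\in\mathbf Z}g'(t+na).$$

The function $P$ has period $a$ and mean $1/a$. Therefore $H$ has mean $2a$, and $H'=2aP-2$. The Fourier transform of $g'$ is $\pi\xi/\sinh(\pi\xi)$, which has no real zero. Thus $P$ is not constant, and neither is $H$. Fix $t$ with $H(t)<2a$.

It remains to treat the two ends. For $k\le k'\le2k\le s/2$, the step from $k$ to $k'$ mutants has probability at least

$$(sq/k')^{k'}e^{-2sq}\ge(e^{-a}/2)^{2k}e^{-2k}.$$

By repeated doubling, one mutant thus becomes $\lfloor sy_{-n}\rfloor$ mutants with probability at least $e^{-O(sy_{-n})}$, where the constant depends only on $a$. From $\lfloor sy_n\rfloor$ mutants, immediate takeover has probability $y_{n-1}^se^{o(s)}$. Both exponential rates tend to zero as $n\to\infty$. Hence any $I\in(H(t),2a)$ will do. □

Statements (3) and (4) show that one downward step of size $a$ is exponentially easier than many small downward steps of the same total size.

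### 2.2. Crossover on the distinguished spots

Let $\ell$ be a large multiple of $6$. The spots $\ell/6$, $2\ell/6$, $3\ell/6$, $4\ell/6$ form the *core*, and we renumber them $1,\dots,4$. Spot $\ell-2$ is the *marker*. The other $\ell-5$ spots form the *counter*. We write a creature as a triple (core, marker, counter).

The core spots, the marker and the last two counter spots are the seven *distinguished* spots. For $0\le i\le4$, a crossover has *type $i$* if it exchanges, among the distinguished spots, exactly the first $i$ or exactly the other $7-i$.

For large $\ell$, each type has probability at least $q_0=1/100$. Indeed, for one-cutpoint crossover take a cutpoint in $[i\ell/6,(i+1)\ell/6)$. For two-cutpoint crossover add a second cutpoint in $[1,\ell/6)$. For uniform crossover the probability is $1/64$.

The law of the set of exchanged core spots converges as $\ell\to\infty$. In Section 2.3, $X$ acts on cores and refers to this limit.

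### 2.3. A stable mixed state for crossover-selection

Write a core as $(S,j)$, where $S\subset\{1,2,3\}$ is the set of ones among the first three spots and $j$ is the fourth letter. Put

$$S_0=\{2\},\quad S_1=\{1\},\quad S_2=\{1,2\},\quad S_3=\{1,2,3\}.$$

Let $D$ consist of nine cores: $(S_0,0)$ and all $(S,j)$ with $S\in\{\emptyset,S_1,S_2,S_3\}$. Let $x^*=(S_3,0)$.

Given $m\in\mathbf R^D$, assign the weight $w_x=e^{\chi m_x}$ to $x\in D$ and the weight $0$ to all other cores. On distributions over $D$, crossover-selection acts by

$$\Psi(\nu)(x)=\frac{w_x\big((1-\chi)\nu(x)+\chi X\nu(x)\big)}{\bar w(\nu)}=\nu(x)+\chi V(\nu)(x),\tag{5}$$

where $\bar w(\nu)$ is the normalizing sum. Since $\Psi$ is the identity for $\chi=0$, the field $V$ defined by (5) is analytic in all its parameters, including at $\chi=0$.

**Proposition 2.3.1.** *For every $\chi\in[0,1]$ there are $m\in\mathbf R^D$ and a strictly positive distribution $\nu^*$ on $D$ such that:*

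1. *$V(\nu^*)=0$, and all eigenvalues of the Jacobian of $V$ at $\nu^*$ are $\chi$-stable;*
2. *$\nu^*(x^*)\le1/4$, and $\nu^*(x)\le2/3$ for all $x$;*
3. *every $x\in D$ can be turned into $x^*$ by at most four single-letter changes within $D$, none of which decreases $m$.*

**Proof.** *Part 1: Linearization.* Set $m_{\emptyset,0}=m_{S_0,0}=0$ and $m_{\emptyset,1}=-d$. As coordinates take the frequency $v$ of $j=1$ and the vector $y$ of frequencies of the seven cores with $S\neq\emptyset$. Then $V$ has the form required in Lemma 1.3.1, with

$$A(v)=\operatorname{diag}(\tilde m)+\operatorname{diag}(w)(X_v-\mathbf 1).$$

Here $\tilde m=(w-1)/\chi$, read as $m$ for $\chi=0$. The matrix $X_v$ lists the expected numbers of children of each core when a given core is crossed with $(\emptyset,j')$, where $j'=1$ with probability $v$.

Such a crossing can only split $S$. Hence $A$ is block triangular, with blocks $A_{ik}$ describing passage from $S_k$ to $S_i\subset S_k$, and its off-diagonal entries are nonnegative. Crossovers of types $2$ and $1$ show that $A_{23}$, $A_{12}$ and $A_{02}$ are nonzero.

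Let $\lambda_i$ and $\lambda_i^+$ be the probabilities that $S_i$ and $S_i\cup\{4\}$, respectively, are not split. Types $1$, $2$ and $3$ show that

$$1=\lambda_1>\lambda_2>\lambda_3>0,\qquad \rho_i:=\lambda_i-\lambda_i^+>0.$$

We have $A_{00}=-\rho_0v$. For $i\geq1$, the diagonal block of $X_v$ is $\lambda_i^+\mathbf 1+\rho_i(1-v,v)^{\mathsf T}(1,1)$. Let $\Lambda_i(v)$ be the Perron root of $A_{ii}$, with positive right and left eigenvectors $e_i$ and $l_i$ such that $l_ie_i=1$.

*Part 2: The diagonal blocks.* Fix $i\ge1$ and abbreviate the index $(S_i,j)$ by $j$. The eigenvalue equation reads

$$\rho_i\Big(\frac{1-v}{n_0}+\frac v{n_1}\Big)=1,\qquad n_j=\frac{\Lambda_i-\tilde m_j}{w_j}+1-\lambda_i^+>0.$$

We have $\partial n_j/\partial\Lambda_i>0$ and $\partial n_j/\partial m_j=-(1+\chi\Lambda_i)/w_j<0$. Define the *tilt* $t_i=m_1-m_0$. It follows that $\Lambda_i'<0$ if $t_i<0$, that $\Lambda_i'=0$ if $t_i=0$, and that $\Lambda_i$ has positive derivative under a common shift of $m_0$ and $m_1$.

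For $t_i=0$, the root $\Lambda_i$ vanishes when both values equal

$$\bar m_i=-\chi^{-1}\log\big(1-\chi(1-\lambda_i)\big),$$

read as $1-\lambda_i$ for $\chi=0$. Note that $0=\bar m_1<\bar m_2<\bar m_3$.

By the implicit function theorem, we can prescribe a small tilt $t_i$ and a small *gap* $\varepsilon_i=-\Lambda_i(\frac12)$, with $m_0$ and $m_1$ near $\bar m_i$. Fix small $t_1>0$ and $t_2<0$. Put $\varepsilon_3=0$, and choose $t_3<0$ so small that

$$\Lambda_2'(\tfrac12)<\Lambda_3'(\tfrac12)<0\qquad\text{for }\varepsilon_2=0.\tag{6}$$

The gaps $\varepsilon_1$ and $\varepsilon_2$ will be positive. Then $0$ is a simple eigenvalue of $A(\frac12)$ and the others are $\chi$-stable. This follows from the Perron–Frobenius theorem, applied to the positive matrices $\mathbf 1+\chi A_{ii}$, or to $A_{ii}$ plus a multiple of $\mathbf 1$ if $\chi=0$.

*Part 3: The sign of $B$.* We have $\Lambda=\Lambda_3$, and $l$ is supported on block $3$. The component $r_3$ is a positive multiple of $e_3$. The other components

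$$r_2=(\Lambda-A_{22})^{-1}A_{23}r_3,\qquad r_i=(\Lambda-A_{ii})^{-1}(A_{i3}r_3+A_{i2}r_2)\quad(i=0,1)$$

are positive as well. Separating the pole of the first resolvent gives

$$B(v)=\frac{G(v)}{\Lambda_3(v)-\Lambda_2(v)}+G_0(v),\qquad G=(l_2A_{23}r_3)\Big(b_2e_2+\sum_{i=0,1}b_i(\Lambda-A_{ii})^{-1}A_{i2}e_2\Big),\tag{7}$$

where $b_i$ is the part of $b$ on block $i$. For fixed $\varepsilon_1>0$, both $G$ and $G_0$ are analytic in $(v,\varepsilon_2)$ near $(\frac12,0)$.

We claim that $b_1e_1>0$ at $v=\frac12$, $\varepsilon_1=0$. Crossover preserves $v$, and it creates no core outside $D$ from $S_1$ and $\emptyset$. To first order, the frequencies before selection that belong to $e_1$ are $e_{1,j}/w_j$. Thus

$$b_1e_1=\sum_j(j-v)\,\tilde m_je_{1,j}/w_j.$$

On block $1$, the columns of $X_v$ sum to $1$, so $A_{11}e_1=0$ implies $\sum_j\tilde m_je_{1,j}/w_j=0$. Since $t_1>0$, this forces $\tilde m_1>0$. Hence $b_1e_1=\tilde m_1e_{1,1}/w_1>0$.

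At $v=\frac12$, $\varepsilon_2=0$, the bracket in (7) equals $(b_1e_1)(l_1A_{12}e_2)/\varepsilon_1+O(1)$. We can therefore fix $\varepsilon_1>0$ so small that $G(\frac12)>0$.

*Part 4: Stability.* Let $\varepsilon_2\downarrow0$. By (6) and (7), $B$ is positive of order $\varepsilon_2^{-1}$, and $B'$ is negative of order $\varepsilon_2^{-2}$.

Within $D$, only the cores in block $3$ have a one at spot $3$. So every monomial of $lQ$ contains a coordinate from that block. Since $r_3=O(1)$ and $r=O(\varepsilon_2^{-1})$, we get $lQ(r)=O(\varepsilon_2^{-1})$. Thus (4) holds for small $\varepsilon_2$, and Lemma 1.3.1 with small $\tau$ gives statements (1) and (2), with $d>0$.

Statement (3) follows from the paths

$$(\emptyset,1),\ (\emptyset,0),\ (S_0,0),\ (S_2,0),\ x^*\qquad\text{and}\qquad(S_1,j),\ (S_2,j),\ (S_3,j),\ x^*.\qquad\square$$

## 3. The drive towards uniform populations

### 3.1. Upper bounds

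**Theorem 3.1.1.**

1. *Suppose that crossover never introduces a letter at a spot where it is absent from the population. This holds for regular and gene-lottery crossover. Then $1-U\le2^{s-1}L\mu$ for every fitness function, population-dependent or not.*
2. *If $f$ is static and $\chi=0$, then $1-U\le s^3L\mu$.*
3. *If $f$ is static and crossover is regular, then there is $N=N(f,\chi)$ such that $1-U\le s^Ne^{8\chi s}\mu$ for all large $s$.*

**Proof.** Let $P$ be the steady-state probability that both letters occur at a given spot. Selection removes one of them with probability $q^s+(1-q)^s\ge2^{1-s}$, where $q$ is the selection probability of either letter. Hence $P\le(1-2^{1-s})(P+s\mu)$. Summing over the spots gives statement (1).

Let $h(p)$ be the expected number of non-uniform populations in the mutation-free algorithm started at $p$. The kernels with and without mutation differ by at most $L\mu$ in total variation. The mean of $h$ is invariant in the steady state, and therefore

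$$1-U\le L\mu\max h.\tag{8}$$

If $\chi=0$, order the distinct creatures of $p$ by fitness. Proposition 2.1.1(1) applies to the frequency of each of the at most $s-1$ proper upper segments. When all these frequencies are absorbed, the population is uniform. So $h\le s^3$, which shows statement (2).

For statement (3) we may now assume $0<\lambda:=8\chi\le\log2$. Observe the mutation-free algorithm just before selection. The *span* of a population is the set of creatures all of whose letters occur in it at the respective spots. The span never grows, and it shrinks at most $\ell$ times.

Let $c$ be a fittest creature in the span of a non-uniform population, and let $K=sy$ be its current number of copies. At this and all later times, its selection probability is at least $y$. A pair yields two copies of $c$ if both parents equal $c$, and one copy if one parent does and the pair is not crossed. Hence the number $Y$ of copies in a pair satisfies

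$$\mathbf Ee^{\lambda Y}\ge(1-y+ye^\lambda)^2-2\chi y(1-y)(e^\lambda-1)\ge e^{2\lambda y}\big(1+\alpha y(1-y)\big).$$

Here we used (2), and $\alpha=\lambda^2e^{-\lambda}-\lambda(e^\lambda-1)/4$ is positive because $\lambda\le\log2$. So $e^{\lambda K}$ is a submartingale that gains at least $\alpha/4$ in expectation whenever $0<K<s$. The expected number of such generations is at most $4e^{\lambda s}/\alpha$.

As long as the span is unchanged, such a generation occurs among the next $\ell$ with probability $s^{-O(1)}$. To see this, preserve a carrier of each letter at each spot by selecting it twice into one pair. In one further pair, cross a creature that agrees with $c$ on the first $i$ spots with a carrier of the next letter of $c$, splitting after spot $i$. Each prescribed draw has probability at least $\min f/(s\max f)$, and the split has positive probability for every regular crossover.

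Consequently the span shrinks within expected time $s^{O(1)}e^{\lambda s}$, and (8) gives statement (3). □

### 3.2. The fitness function and the lifetime of the mixed state

Fix a regular crossover and $\chi_0\in[0,1]$. Take $m$ and $\nu^*$ from Proposition 2.3.1 for $\chi_0$. The actual rate $\chi\in(0,1]$ will be close to $\chi_0$. We identify $x\in D$ with the creature $(x,0,\mathbf 0)$.

Let $n=\ell-5$ and $M=2n-2$. Define the counter words

$$z_k=1^k0^{n-k}\quad(0\le k\le n),\qquad z_{n+k}=0^k1^{n-k}\quad(0\le k\le n-2).$$

The creatures $c_k=(x^*,1,z_k)$ form the *path* $\mathscr P$. Only consecutive members of $\mathscr P$ are Hamming neighbors. The last word $z_M$ differs from $\mathbf 0$ only at distinguished spots. The creatures outside $D\cup\mathscr P$ form the *background* $\mathscr B$.

Call $f$ *admissible with floor $\omega>0$* if

- $f(x)=w_x=e^{\chi m_x}$ for $x\in D$;
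- $f(c_0)=e^{\chi q_0/8}w_{x^*}$, and $\omega=f(c_M)\le f(c_k)<f(c_0)$ for $k\ge1$;
- $f=\omega/2$ on $\mathscr B$.

The constants in the next lemma do not depend on the length of the path or on the fitness profile along it. This allows us to choose both afterwards.

**Lemma 3.2.1.** *There are $\varepsilon,\delta>0$ and $\ell_0$, depending only on $\chi_0$ and the crossover, with the following property. Let $|\chi-\chi_0|<\varepsilon$ and $\ell\ge\ell_0$, and let $f$ be admissible with floor $\omega\le\varepsilon^2$. Let $s$ be large and $\mu\le1/s$. If a selection law $\nu$ satisfies $\|\nu-\nu^*\|_1\le\varepsilon$, then with probability at least $1/2$ the next $T=\lceil e^{\delta\chi s}\rceil$ populations are all non-uniform.*

**Proof.** All constants in this proof depend only on $\chi_0$ and the crossover. We take $\varepsilon^2<\min_xe^{-|m_x|}$, so that $\omega$ is below all values of $f$ on $D$.

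For a selection law $\nu$, let $\bar\nu$ be $\nu$ conditioned on $D$, and put

$$u=\nu(\mathscr P)/\nu(D),\qquad u'=\nu(\mathscr B)/\nu(D).$$

A superscript $+$ denotes the value after one infinite-population step without mutation.

*Part 1: Contraction on $D$.* Let $V$ be the field of Proposition 2.3.1 and $J$ its Jacobian at $\nu^*$. There are a norm $|\cdot|$ and $\gamma\in(0,q_0/8]$ such that $|\mathbf 1+\chi J|\le1-2\gamma\chi$ for $\chi$ near $\chi_0$. For $\chi_0>0$, this holds because $\mathbf 1+\chi_0J$ has spectral radius below $1$. For $\chi_0=0$, use an inner product in which $\langle\xi,J\xi\rangle$ is negative definite.

For large $\ell_0$, the map (5) with the actual rate and the actual crossover law satisfies $\Psi(\bar\nu)=\bar\nu+\chi V(\bar\nu)+O(\chi\varepsilon)$. Creatures outside $D$ influence the relative frequencies in $D$ only through crossover, so $\bar\nu^+=\Psi(\bar\nu)+O(\chi(u+u'))$.

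Suppose that $|\bar\nu-\nu^*|\le\rho$, $u\le\rho$ and $u'\le\varepsilon$, where $\rho$ is a small constant. Then

$$|\bar\nu^+-\nu^*|\le(1-\gamma\chi)|\bar\nu-\nu^*|+C\chi(u+\varepsilon).\tag{9}$$

*Part 2: The path cannot invade.* In a crossing, follow the child that inherits the marker from the first parent. Let $h$ be the probability that this child has core $x^*$, given that the first parent has core $x^*$ and the second has law $\bar\nu$.

The child can lie in $\mathscr P$ only if the first parent lies in $\mathscr P\cup\mathscr B$. Since $f\le f(c_0)$, we obtain

$$u^+\le\frac{f(c_0)\big((1-\chi+\chi h)u+O(\chi(u^2+u'))\big)}{\bar w(\bar\nu)+O(\chi(u+u'))}.$$

The child also has core $x^*$ if the second parent does and the crossover has type $4$. Therefore

$$X\bar\nu(x^*)\ge\bar\nu(x^*)\big(h+q_0(1-\bar\nu(x^*))\big).$$

We have $\bar w\le w_{x^*}$ and $\bar\nu(x^*)\le1/2$. So (5) and $V(\nu^*)=0$ yield

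$$\frac{w_{x^*}(1-\chi+\chi h)}{\bar w(\bar\nu)}\le\frac{\Psi(\bar\nu)(x^*)}{\bar\nu(x^*)}-\frac{\chi q_0}2\le1-\frac{\chi q_0}2+O(\chi(\rho+\varepsilon)).$$

For small $\rho$ and $\varepsilon$, it follows that

$$u^+\le(1-\chi q_0/4)\,u+O(\chi\varepsilon).\tag{10}$$

Put $Z=|\bar\nu-\nu^*|+Ku$ with $K=\max\{1,8C/q_0\}$. In the region $\mathscr R=\{Z\le\rho,\ u'\le\varepsilon\}$, inequalities (9) and (10) give

$$Z^+\le(1-\gamma\chi)Z+O(\chi\varepsilon).$$

Choose $\varepsilon$ so small that the last term is at most $\gamma\chi\rho/8$, and that the initial law lies in $\mathscr R$ with $Z\le\rho/4$.

*Part 3: Finite populations.* Given a selection law in $\mathscr R$, the next population before selection consists of $s/2$ independent pairs. The next value of $Z$ is a function of the averages of $f1_{\{x\}}$, $x\in D$, and of $f1_{\mathscr P}$ over this population.

The only denominator in this function is the average of $f1_D$. Its expectation is at least some constant $2C_1>0$. By (3), it falls below $C_1$ with probability $e^{-\Omega(s)}$, and we call this event a failure. Without a failure, the next value of $u'$ is at most $\omega/C_1\le\varepsilon$, provided that $\varepsilon\le C_1$.

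Replace the denominator by its maximum with $C_1$, and extend the norm to $\mathbf R^D$. Then $Z$ is a Lipschitz function of bounded averages. Sampling and mutation move its expectation away from $Z^+$ by $O(s^{-1/2}+\ell\mu)$. Thus, for large $s$ and up to the first failure or exit from $\mathscr R$,

$$Z_{t+1}\le(1-\gamma\chi)Z_t+\gamma\chi\rho/4+\xi_{t+1}.$$

By (3), the conditional expectation of $e^{a\xi_{t+1}}$ given the past is at most $e^{O(a^2/s)}$ for all real $a$. Put $\xi_t=0$ after the stopping time. An exit at time $t$ without failure requires

$$\sum_{k\le t}(1-\gamma\chi)^{t-k}\xi_k\ge\rho/2.$$

The moment generating function of this sum is at most $e^{O(a^2/(\chi s))}$. Hence the event has probability $e^{-\Omega(\chi s)}$.

Finally, a law in $\mathscr R$ has no atom above $3/4$. A population drawn from it is uniform with probability at most $(3/4)^{s-1}$. For small $\delta$, a union bound over $T$ generations completes the proof. □

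### 3.3. The flow towards the mixed state

Keep the constants of Lemma 3.2.1, and fix $\chi$ with $|\chi-\chi_0|<\varepsilon$.

We divide a run into *trials*. A trial starts at a uniform population, continues to the first generation in which a mutation occurs, and ends at the first uniform population from then on. That population starts the next trial. The creatures at which the trials start form a Markov chain. A trial is *long* if it contains at least $T$ non-uniform populations.

**Lemma 3.3.1.** *For every $\sigma>0$ there is $\omega_0\in(0,\varepsilon^2]$, independent of $\ell\ge\ell_0$, such that the following holds for admissible $f$ with floor $\omega\le\omega_0$. If $s$ is large and $\mu\le e^{-\sigma s}$, then a trial starting at $c_M$ is long with probability at least $\mu^{70}e^{-\sigma s}$.*

**Proof.** Choose a core $x^\circ\notin D$. Call the ten creatures $(x,0,z_M)$, $x\in D$, and $(x^\circ,0,\mathbf 0)$ *founders*. Each has fitness $\omega/2$ and differs from $c_M$ only at distinguished spots. Fix $\eta\in(0,1/40)$. We prescribe the beginning of the trial.

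*Step 1.* The first mutation step creates one copy of each founder and changes nothing else. This takes at most $70$ flips and has probability at least $\mu^{70}(1-\mu)^L$. We forbid further mutations during the following $O(\log s)$ generations, at the cost of a factor $1-o(1)$.

*Step 2.* Suppose that before selection there are $k\le\eta s$ copies of each founder and that all other creatures equal $c_M$. Each founder is then drawn with a probability $q\in[k/(2s),k/s]$. The probability of drawing each exactly $2k$ times is at least

$$\Big(\frac{(s/2)\,q}{2k}\Big)^{20k}(1-10q)^s\ge(8e)^{-20k}.$$

At most $20k$ pairs contain a founder. Each of them is left uncrossed or has a crossover of type $0$ with probability at least $q_0$, and then its two creatures are preserved. So $k$ doubles with probability at least $e^{-O(k)}$. Starting from $k=1$, we reach $\eta s/2<k\le\eta s$ with probability at least $e^{-O(\eta s)}$.

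*Step 3.* Let $\tilde\nu$ be the distribution on $D$ proportional to $\nu^*(x)/w_x$. For every $x\in D$, fill $\lfloor k\tilde\nu(x)\rfloor$ prescribed pairs with $(x,0,z_M)$ and $(x^\circ,0,\mathbf 0)$, and cross them with type $4$. Fill all other places with $c_M$. This has probability at least

$$(\eta/4)^{2k}(\chi q_0)^k(1-10\eta)^s.$$

Each prescribed pair produces the creature $x\in D$ and a background creature. All creatures outside $D$ in the resulting population have fitness at most $\omega$. The next selection law is therefore within $O(\omega/\eta)+o(1)$ of $\nu^*$.

Choose $\eta$ so small that steps 2 and 3 together have probability at least $e^{-\sigma s/2}$. Then choose $\omega_0$ so small that the distance to $\nu^*$ is at most $\varepsilon$. Lemma 3.2.1 gives the claim. □

**Lemma 3.3.2 (sawtooth).** *Let $0<\sigma\le\chi q_0/8$ and $0<\omega_0\le\varepsilon^2$. There are $\ell\ge\ell_0$ and an admissible $f$ with floor at most $\omega_0$ such that the following holds for large $s$ and $\mu\le e^{-\sigma s}$. From every uniform population, one of the first $\lfloor e^{\sigma s}\rfloor$ trials starts at $c_M$ with probability at least $e^{-\sigma s}$.*

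**Proof.** *Part 1: The profile.* Put $a=\sigma/5$ and take $I<2a$ from Proposition 2.1.1(4). Choose $a'\in(I/2,a)$, and then an integer $R$ so large that

$$a'(1+e^{-a'/R})>I.\tag{11}$$

A *tooth* is one step down by $a$ in $\log f$, followed by $R$ steps up by $a'/R$. Each tooth lowers $\log f$ by $a-a'>0$.

Starting at $c_0$, lay teeth along the path until a downward step first reaches a value $\omega\le\omega_0$. Keep $f$ constant on the rest of the path. Choose $\ell\ge\ell_0$ large enough for this. The resulting $f$ is admissible.

*Part 2: A single trial.* In a population made of two Hamming neighbors, regular crossover only permutes the creatures. By Proposition 2.1.1(1), a trial involves more than one flip with probability at most $L\mu(1+2s^2)$. Up to this error in total variation, a trial at $c$ picks a uniformly random neighbor $c'$ and moves there with probability $\phi_s(\log(f(c')/f(c)))$. Otherwise it stays at $c$.

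*Part 3: Reaching the path.* From a background creature, walk straight towards $c_0$ until the background is left. From $D$, use Proposition 2.3.1(3) and then flip the marker. Thus every creature is joined to $\mathscr P$ by at most $\ell+5$ single-letter changes, none of which decreases $f$. By Proposition 2.1.1(2), the trials follow this route with probability at least $(2\ell s)^{-\ell-5}$.

*Part 4: Moving along the path.* A neighbor of $c_k$ outside $\mathscr P$ is either a background creature or, for $k=0$, the creature $x^*$. In both cases $\log f$ drops by at least $\sigma$.

By Proposition 2.1.1(3), the trials can therefore be coupled with the birth-and-death chain on $\{0,\dots,M\}$ that has the transition probabilities

$$p_k^\pm=\ell^{-1}\phi_s\big(\log(f(c_{k\pm1})/f(c_k))\big),\qquad p_0^-=0.$$

The coupling fails with probability at most $s^{O(1)}e^{-\sigma s}$ per trial. In the birth-and-death chain, the expected passage time from $k$ to $k+1$ is

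$$\frac1{p_k^+}\sum_{j=0}^k\ \prod_{i=j}^{k-1}\frac{p_{i+1}^-}{p_i^+}.\tag{12}$$

By Proposition 2.1.1, a factor in this product is

- at most $e^{sI}$ for a downward step,
- at most $s\exp\big(-(s-1)(a'/R)(1+e^{-a'/R})\big)\le1$ for an upward step,
- equal to $1$ for a level step.

By (11), the product over a complete tooth is at most $1$ for large $s$. In any stretch of the path, at most one downward step is not followed by the rest of its tooth. So every product in (12) is at most $e^{sI}$. Moreover $p_k^+\ge e^{-sI}/\ell$.

The expected time to reach $M$ is thus at most $M^2\ell e^{2sI}=o(e^{4as})$. Since $4a<\sigma$, the trials reach $c_M$ within $e^{4as}$ steps, with the coupling intact, with probability $1-o(1)$. Together with Part 3 this proves the lemma. □

### 3.4. Non-uniform steady states

**Theorem 3.4.1.** *There is an absolute constant $\kappa>0$ with the following property. Let crossover be one-cutpoint, two-cutpoint or uniform regular crossover with rate $\chi\in(0,1]$, and let $0<\sigma<\kappa\chi$. Then there are $\ell$ and a function $f:\{0,1\}^\ell\to(0,\infty)$ with a unique maximum such that, for all sufficiently large even $s$ and all $\mu\in[e^{-\kappa\chi s},e^{-\sigma s}]$,*

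$$U\le e^{-\kappa\chi s}.$$

**Proof.** *Part 1: The constants.* For each crossover, finitely many of the intervals $|\chi-\chi_0|<\varepsilon$ from Lemma 3.2.1 cover $[0,1]$. Let $\kappa$ be the minimum of $q_0/8$ and the finitely many resulting numbers $\delta/75$.

Given $\chi$ and $\sigma$, choose one of these intervals containing $\chi$. Take $\omega_0$ from Lemma 3.3.1, and then $\ell$ and $f$ from Lemma 3.3.2. The unique maximum of $f$ is $c_0$.

*Part 2: Counting uniform populations.* By the two lemmas and the strong Markov property, each block of $\lfloor e^{\sigma s}\rfloor$ trials contains a long one with conditional probability at least $\mu^{70}e^{-2\sigma s}$. The expected number of trials up to and including the first long one is therefore at most $\mu^{-70}e^{3\sigma s}$.

The uniform populations of a trial are those before its first mutation. Their conditional expected number is $1/(1-(1-\mu)^L)\le1/\mu$.

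Start the algorithm in its steady state and observe $T$ consecutive populations. Begin counting trials at the first uniform one. A long trial lasts beyond the end of the observation, so every observed uniform population belongs to the first long trial or to an earlier one. Consequently

$$T\,U\le\mu^{-71}e^{3\sigma s}\le e^{74\kappa\chi s}.$$

Since $T\ge e^{75\kappa\chi s}$, the theorem follows. □

For a regular crossover, let $\sigma^*(\chi)$ be the infimum of all $\sigma>0$ with the following property: for every $\ell$ and every static $f$, the condition $\mu\le e^{-\sigma s}$ implies $U\to1$ as $s\to\infty$. Theorems 3.1.1 and 3.4.1 determine its order.

**Corollary 3.4.2.** *For all $\chi\in[0,1]$,*

$$\kappa\chi\le\sigma^*(\chi)\le\min\{8\chi,\ \log2\}.$$

The populations in Theorem 3.4.1 are not even close to uniform.

**Corollary 3.4.3.** *In the situation of Theorem 3.4.1, there is $\eta=\eta(\chi)>0$ such that, with steady-state probability at least $1-e^{-\kappa\chi s/4}$, every creature fills fewer than $(1-\eta)s$ places in the population.*

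**Proof.** Let $k=\lfloor\eta s\rfloor\le s/2-1$, and let $q$ be the largest atom of the selection law. Given this law, some creature fills at least $s-k$ places with probability at most $\binom skq^{s-k-1}\le\binom skq^{s/2}$. Since $\mathbf Eq^s\le U$, Jensen's inequality bounds the unconditional probability by $\binom sk\sqrt U$. For small $\eta$ we have $\binom sk\le e^{\kappa\chi s/4}$. □

## 4. Conclusion

For binary strings, the estimate (1) can be improved to the following extent.

1. Its implicit factor $s^{s-1}$ can always be replaced by $2^{s-1}$ for the regular and gene-lottery crossovers of [10].
2. For static fitness it can be replaced by $s^3$ without crossover, and by $s^{O(1)}e^{8\chi s}$ with regular crossover.
3. For regular crossover at any fixed positive rate, no subexponential factor is valid for all static fitness functions. The optimal exponent has order $\chi s$.

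We have not determined $\sigma^*(\chi)$ exactly, and the lower bound does not cover gene-lottery crossover. Our fitness function also depends on $\sigma$. We do not know whether a single static fitness function can keep the steady state non-uniform over the whole range from exponentially small to polynomially small mutation rates.

## References

[1] T.E. Davis, J.C. Principe, A Markov chain framework for the simple genetic algorithm, Evol. Comput. 1 (1993) 269–288.

[2] J. Horn, D.E. Goldberg, K. Deb, Long path problems, in: Parallel Problem Solving from Nature III, Lecture Notes in Computer Science, Vol. 866, Springer, Berlin, 1994, pp. 149–158.

[3] M. Manhart, A. Haldane, A.V. Morozov, A universal scaling law determines time reversibility and steady state of substitutions under selection, Theor. Popul. Biol. 82 (2012) 66–76.

[4] D.M. McCandlish, A. Stoltzfus, Modeling evolution using the probability of fixation: history and implications, Q. Rev. Biol. 89 (2014) 225–252.

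[5] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics 1989, Cambridge University Press, Cambridge, 1989, pp. 148–188.

[6] R. Mehta, I. Panageas, G. Piliouras, Natural selection as an inhibitor of genetic diversity, arXiv:1408.6270.

[7] P.A.P. Moran, The survival of a mutant gene under selection II, J. Austral. Math. Soc. 1 (1960) 485–491.

[8] S. Novak, N.H. Barton, When does frequency-independent selection maintain genetic variation?, Genetics 207 (2017) 653–668.

[9] L.M. Schmitt, Theory of genetic algorithms, Theoret. Comput. Sci. 259 (2001) 1–61.

[10] L.M. Schmitt, Theory of Genetic Algorithms II: models for genetic operators over the string-tensor representation of populations and convergence to global optima for arbitrary fitness function under scaling, Theoret. Comput. Sci. 310 (2004) 181–231.

[11] L.M. Schmitt, C.L. Nehaniv, R.H. Fujii, Linear analysis of genetic algorithms, Theoret. Comput. Sci. 200 (1998) 101–134.

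[12] G. Sella, A.E. Hirsh, The application of statistical physics to evolutionary biology, Proc. Natl. Acad. Sci. USA 102 (2005) 9541–9546.

[13] A.H. Wright, G.L. Bidwell, A search for counterexamples to two conjectures on the simple genetic algorithm, in: Foundations of Genetic Algorithms, Vol. 4, Morgan Kaufmann, San Francisco, 1997.

[14] Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos, preprint, arXiv:2612.27555, 2026.
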